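# Polynomial-Time, Polynomially Stable Phase Retrieval of Frame-Filling Images with a Fixed Number of Random Phase Blocks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study phasing of an $n\times n$ image illuminated through a known phase plate of $K\times K$ flat blocks, where $K$ is a large constant independent of $n$. The block edges have random sub-pixel offsets, and the data are fourfold oversampled. The image is fixed and bounded by one. Its modulus must be at least $1/n$ at the $(K-1)^2$ pixels where block edges cross, and it is otherwise arbitrary. We prove that, with high probability, it can be recovered in polynomial time, without an initial guess, with error at most a polynomial in $n$ times the noise. For real images one pattern suffices, from a random plate with a prescribed checkerboard region at its center. For complex images two patterns suffice, from random plates that differ in ten blocks. Polynomial growth of the noise amplification is unavoidable. The constants and exponents are large and are not computed.

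## 1. Introduction

Fourier phase retrieval asks for an image when only the modulus of its Fourier transform has been measured. It is the computational core of lensless imaging. In two dimensions the data determine almost every image up to shift, conjugate inversion and a constant phase [1], but the inversion can be extremely ill-conditioned [2].

Random phase illumination (RPI) multiplies the image by a known random mask. Fannjiang [3] proved uniqueness up to a constant phase when every pixel receives an independent phase. Fannjiang and Liao [4] found numerically that RPI also makes the standard algorithms fast and stable. They further observed that much less randomness is enough: masks constant on $40\times40$ blocks recovered nonnegative images of $200\times200$ and $269\times269$ pixels. Their theory does not cover this *low resolution* RPI (see also [5]). The case is important, because a mask with independent pixels must be manufactured at the very resolution one hopes to reach.

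Later guarantees for random masks also use independent pixels. With one or two patterns, the Douglas–Rachford and Error Reduction (ER) iterations converge locally [6, 7]. Global recovery by convex programming was proved with polylogarithmically many masks [8, 9], and recently with $O(\log n)$ masks, both exactly [10] and stably [11]. Single-pattern recovery with image priors has been demonstrated experimentally [12]. Deterministic schemes use several illuminations together with pixel-sized features or a nonvanishing spectrum [13, 14], or a known reference beside the object [15].

We prove that a plate with a *bounded* number of blocks gives polynomial stability and polynomial-time recovery at arbitrarily high resolution. The image must not be dark where the block edges cross, and the edges must have random sub-pixel offsets. Real images need one pattern, from a plate with a prescribed central region, and complex images need two. To our knowledge, this is the first such guarantee for a random mask whose blocks all occupy a fixed fraction of the field of view.

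The algorithm follows the zero-sheet method of Izraelevitz and Lim [16] and of Lane, Fright and Bates [17], and finishes with ER. The analysis takes place in a complex neighborhood of the real frequencies, of width $K\log n/n$. There the Fourier transform has a dynamic range of about $n^{K}$, while a bounded number of random phases controls it to within a factor $n^{C}$, with $C$ independent of $K$. For large $K$ this gap forces the zero sheet to be connected, so that it can be traced from noisy data.

We now set up the discrete problem. Let $n=2N+1$ and $\mathcal N=\{-N,\dots,N\}^2$. Arrays on $\mathcal N$ are extended by zero. The transform of an array $g$ is
$$G(\omega)=\sum_p g(p)e^{-ip\cdot\omega},\qquad \omega=x+iy\in\mathbb C^2/2\pi\mathbb Z^2 .$$
The conjugate inversion, or *twin*, $\tilde g(p)=\overline{g(-p)}$ has transform $\tilde G(\omega)=\overline{G(\bar\omega)}$. As in [4], the magnitudes are sampled on the lattice $\mathcal L=\frac{2\pi}{2n-1}\mathbb Z^2$, an oversampling ratio of about four. The map $\Phi g=(2n-1)^{-1}G|_{\mathcal L}$ is an isometry, and $|\Phi g|$ determines the trigonometric polynomial $I=G\tilde G$.

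Section 2 describes the illumination and states the stability theorems. Section 3 gives the algorithm and its guarantee, and Section 4 concludes. The longer proofs are in the Appendices.

Throughout, $\|\cdot\|$ is the Euclidean norm, and distances between pixels are measured in the maximum norm. The letter $C$ denotes absolute constants that may change from line to line. They never depend on $n$, $K$, the image, or the integer $M$ below. We assume $n\ge n_0(K)$, so factors depending only on $K$ are absorbed into powers of $n$. "With high probability" means with probability $1-O(n^{-2})$.

## 2. Uniqueness and Stability

### 2.1. Low resolution illumination

Let $K$ be even and let $b=n/K$ be the nominal block size. Identify the pixel $p$ with the unit square centered at $p$. For $i=1,2$ and $1\le k<K$, fix integers $a^i_k$ with $|a^i_k-(kb-n/2)|\le b/8$. The block edges are the lines on which the $i$th coordinate equals
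$$a^i_k-\tfrac12+u^i_k ,$$
where the *offsets* $u^i_k$ are independent and uniform on $[0,1]$.

These lines cut the frame into blocks indexed by $j\in\{1,\dots,K\}^2$. They cross in the *crossing pixels* $p_j=(a^1_{j_1},a^2_{j_2})$, $j\in\{1,\dots,K-1\}^2$. Thus $p_j$ is at the upper right corner of block $j$.

Let $\chi_j(p)$ be the area of the part of pixel $p$ in block $j$. The illumination is the transmission of the plate, averaged over each pixel:
$$\lambda(p)=\sum_j\lambda_j\chi_j(p),\qquad |\lambda_j|=1. \tag{1}$$
The phases are independent of the offsets, and both are known.

Let $M$ be a large absolute integer, fixed in Appendix C, and put $c_\ell=(K/2+\ell M,\ K/2+\ell M)$. We call $c_1,\dots,c_{10}$ the *marked blocks*. The *core* consists of the blocks with $|j_i-K/2|\le 13M$ for $i=1,2$. We consider two schemes.

* **One pattern.** On the unmarked blocks of the core, $\lambda_j=(-1)^{j_1+j_2}$. All other $\lambda_j$ are independent and uniform on the unit circle.
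* **Two patterns.** All $\lambda_j$ are independent and uniform on the unit circle. The second illumination $\mu$ is obtained from $\lambda$ by changing the signs of the ten marked blocks.

The image $f$ is fixed before the plate is drawn, and satisfies
$$|f(p)|\le 1\ \text{ for all }p,\qquad |f(p_j)|\ge 1/n\ \text{ at every crossing pixel.} \tag{2}$$

### 2.2. Main results

There are absolute constants $M$, $K_0$ and $C$ such that the following theorems hold for all even $K\ge K_0$ and all odd $n\ge n_0(K)$.

**Theorem 1.** *Let $f$ be real and satisfy (2). In the one-pattern scheme, with probability at least $1-1/n$, every real array $h$ on $\mathcal N$ satisfies*
$$\min_\pm\|h\mp f\|\le n^{CK}\,\big\|\,|\Phi\lambda h|-|\Phi\lambda f|\,\big\| .$$

For two illuminations write $Ah=(\Phi\lambda h,\Phi\mu h)$.

**Theorem 2.** *Let $f$ be complex and satisfy (2). In the two-pattern scheme, with probability at least $1-1/n$, every complex array $h$ on $\mathcal N$ satisfies*
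$$\min_\theta\|h-e^{i\theta}f\|\le n^{CK}\,\big\|\,|Ah|-|Af|\,\big\| . \tag{3}$$

With $K=K_0$, both the number of blocks and the exponent are absolute constants. The competitor $h$ is not required to satisfy (2).

**Remark 1.** Condition (2) allows a dark border of width $3b/4$. Other dark pixels can be avoided by drawing the integers $a^i_k$ independently and uniformly from their allowed ranges. If $|f|<1/n$ at no more than $\eta n^2$ pixels away from that border, then (2) fails with probability at most $CK^2\eta$.

The next proposition shows that the exactly periodic plate of [4] cannot give these theorems, and that the noise amplification must grow with the resolution.

**Proposition 1.** *(a) Suppose the blocks are identical squares of $b\times b$ whole pixels, $b\ge2$. Then there are distinct positive images with the same Fourier magnitudes for every choice of block phases.*

*(b) The images $f_\pm(p)=(2\pm(-1)^{p_1+p_2})/3$ are at distance $2n/3$ modulo a constant phase. For every illumination (1),*
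$$\big\|\,|\Phi\lambda f_+|-|\Phi\lambda f_-|\,\big\|\le CK^2\log n .$$

*Proof.* (a) Put the same positive, asymmetric tile in every block. The masked transform is the transform of the tile times a factor depending only on the phases. Replacing the tile by its point reflection preserves the modulus.

(b) Let $L$ be the transform of $\lambda$, and put $\beta(t)=(1/n+\operatorname{dist}(t,2\pi\mathbb Z))^{-1}$. Summation by parts gives $|L(x)|\le CK^2\beta(x_1)\beta(x_2)$. The transforms of $\lambda f_\pm$ are $(2L(x)\pm L(x-(\pi,\pi)))/3$. Since $\big||s+t|-|s-t|\big|^2\le4|st|$, the squared discrepancy is at most
$$CK^4\Big(\frac1{2n-1}\sum_t\beta(t)\beta(t-\pi)\Big)^2\le CK^4\log^2n,$$
where $t$ runs over one coordinate of $\mathcal L$. ∎

## 3. Phasing Algorithm

We treat both schemes together. In the one-pattern scheme put $\mu=\bar\lambda$. For real $h$ we have $|\Phi\mu h|(x)=|\Phi\lambda h|(-x)$, so the second pattern is a reflection of the first. In both schemes,
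$$\mu(p)-\lambda(p)=\sum_{\ell=1}^{10}\kappa_\ell\,\chi_{c_\ell}(p)\qquad\text{for }|p|\le(13M-1)b, \tag{4}$$
where $\kappa_\ell=-2i\operatorname{Im}\lambda_{c_\ell}$ or $\kappa_\ell=-2\lambda_{c_\ell}$, respectively.

Write $g=\lambda f$ and $g'=\mu f$, and let $Z,Z'$ be the complex zero sets of $G,G'$. Propositions 2–4 assume the hypotheses of Theorem 1 or Theorem 2.

### 3.1. Zero sheets

Put
$$r=\frac{\log n}{b},\qquad T_s=\{\omega:\ |y_1|,|y_2|\le sr\},\qquad \varphi(\omega)=N(|y_1|+|y_2|).$$
The transform of a unit array on $\mathcal N$ is bounded by $ne^{\varphi}$, and $e^\varphi\le n^{sK}$ on $T_s$. The symbol $\nabla$ denotes the holomorphic gradient.

The first step is that $Z$ is smooth and meets its twin transversally, with polynomial margins.

**Proposition 2.** *With high probability, $|\lambda|\ge n^{-C}$ on $\mathcal N$, $|G|\ge n^{-C}$ on $\mathcal L$, and*
$$|G|+|\nabla G|\ge n^{-C}e^{\varphi}\quad\text{on }T_{40}, \tag{5}$$
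$$\int_{T_1}\frac{e^\varphi}{|G|}\,dx\,dy\le n^C, \tag{6}$$
$$|G|+|\tilde G|+|\det(\nabla G,\nabla\tilde G)|\ge n^{-CK}\quad\text{on }T_{40}. \tag{7}$$
*The same bounds hold for $\mu$ and $G'$.*

These are quantitative transversality estimates in the spirit of [18]. It is essential that the exponents in (5) and (6) do not grow with $K$.

A smooth projective plane curve is connected. The second step is a local analogue of this classical fact.

**Proposition 3.** *If (5) holds, then $Z\cap T_1$ is nonempty, and any two of its points are joined by a path in $Z\cap T_{32}$. The same holds for $Z'$.*

The third step is that the sheets determine the image linearly, and that a twin sheet fits no nonzero image. Write $|P|_Z=\max_{Z\cap T_1}|P|$, and likewise for $Z'$.

**Proposition 4.** *With high probability the following holds for every complex array $h$ on $\mathcal N$. If $H,H'$ are the transforms of $\lambda h,\mu h$, then*
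$$\operatorname{dist}(h,\mathbb Cf)\le n^{CK}\big(|H|_Z+|H'|_{Z'}\big). \tag{8}$$
*If $(P,P')$ is any of $(\tilde H,H')$, $(H,\tilde H')$, $(\tilde H,\tilde H')$, then*
$$\|h\|\le n^{CK}\big(|P|_Z+|P'|_{Z'}\big). \tag{9}$$

These propositions are proved in Appendices A, B and C.

### 3.2. Separation of the sheets

The data are $Y=|Af|+e$, where $e$ is real. Let $\tau=n^{-C_0K}$, with $C_0$ a large absolute constant. For each pattern, interpolate the squared data, scaled by $(2n-1)^2$, by a trigonometric polynomial $J$ with frequencies $|k|\le n-1$. Without noise, $J=I$ for the first pattern.

Choose a grid in $T_{33}$ that comes within $\tau^4$ of every point of $T_{33}$. The *sheet graph* of $J$ has as its vertices the grid points with
$$|J|\le\tau^3,\qquad |\nabla J|\ge\tau .$$
Put $\nu=\nabla J/|\nabla J|$. Two vertices $\omega,\omega'$ are adjacent if
$$|\omega-\omega'|\le\tau^{1/2},\qquad |\det(\nu(\omega),\nu(\omega'))|\le\tau^{1/4}.$$
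The condition on directions lets the graph pass through an intersection of the two sheets without switching from one to the other.

Let $q$ be the crossing pixel $p_{c_{11}}$. For every pair $(\mathcal C,\mathcal C')$ of components, one from each graph, solve the following linear program in $h$:

* Minimize the largest absolute value among the real and imaginary parts of $H$ on $\mathcal C$ and of $H'$ on $\mathcal C'$.
* Impose $h(q)=1$ and $|\operatorname{Re}h|,|\operatorname{Im}h|\le n$.

Accuracy $\tau^2$ in the objective suffices. Rescale each solution so that $\|Ah\|=\|Y\|$, and let $h_0$ be the one with the smallest residual $\|\,|Ah|-Y\|$. If either graph is empty, put $h_0=0$.

### 3.3. Error reduction (ER)

Starting from $h_0$, iterate
$$h_{k+1}=(A^*A)^{-1}A^*\big(Y\operatorname{sgn}Ah_k\big). \tag{10}$$
Here $\operatorname{sgn}z=z/|z|$ entrywise, with $\operatorname{sgn}0=1$, and $A^*A$ is diagonal. At the end, project every pixel onto the unit disc. In the one-pattern scheme, also rotate the result so that its value at $q$ is nonnegative, and take the real part.

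**Theorem 3.** *Under the hypotheses of Theorem 1 or Theorem 2, with probability at least $1-1/n$, the following holds for every noise vector $e$ and every $0<\varepsilon<1/2$. In $n^{CK}\log(1/\varepsilon)$ arithmetic operations the algorithm returns $\hat f$ with*
$$\min_\theta\|\hat f-e^{i\theta}f\|\le\varepsilon+n^{CK}\|e\| .$$
*In the one-pattern scheme $\hat f$ is real and one may take $e^{i\theta}=\pm1$.*

The noise may depend on the plate. In particular the theorem covers illumination noise, since an error of at most $\eta$ per pixel changes each pattern by at most $\eta\|f\|$. Theorems 1–3 are proved in Appendix D.

## 4. Conclusion

For images satisfying (2), a fixed number of random phase blocks with randomly offset edges gives absolute uniqueness, polynomial stability and polynomial-time phasing. Real images need one pattern, taken with a checkerboard core, and complex images need two. The resolution of the image can therefore exceed that of the mask by an arbitrary factor. The price is a polynomial demand on the accuracy of the data and of the calibration, and Proposition 1 shows that a polynomial demand on the data is necessary.

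The constant $K_0$ and the exponents are far too large to account quantitatively for the experiments in [4], and the algorithm is not meant for practical use. We have not treated images with large dark corners, and we do not know whether Theorem 1 holds without the checkerboard core.

# Appendices

## A. Proof of Proposition 2

**Lemma 1.** *(a) Let $P$ be a complex polynomial of degree at most $d\le12$ in at most twelve independent uniform variables on $[0,1]$. If $P$ has a coefficient of modulus at least $\alpha$, then $\Pr(|P|\le t)\le C(t/\alpha)^{1/d}$.*

*(b) Let $V_1,\dots,V_5$ be complex $k\times k$ matrices, $k\le 6$, with $|\det V_i|\ge\alpha$. Let the entries of $\zeta_1,\dots,\zeta_5\in\mathbb C^k$ be independent and uniform on the unit circle. Then $\sum_iV_i\zeta_i$ has density at most $C\alpha^{-2}$.*

*(c) Let $X\ge0$ be a random $L$-Lipschitz function on a subset of $[-4,4]^d$, where $d\le4$ and $L\ge1$. Suppose $\Pr(X(\omega)\le t)\le Lt^{d+1}$ for all $\omega$ and all $t\le1$. Then $\inf X\ge(nL)^{-C}$ with high probability.*

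*Proof.* (a) The Remez inequality of Brudnyi and Ganzburg [19] states that
$$\sup_{[0,1]^k}|P|\le(4k/|E|)^d\sup_E|P|$$
for real polynomials of degree $d$ and measurable $E\subset[0,1]^k$. Apply it to the real or imaginary part, one of which has supremum at least $\alpha/C$.

(b) The characteristic function of $V_i\zeta_i$ is $\prod_lJ_0(|(V_i^*\xi)_l|)$, and the Bessel function satisfies $|J_0(t)|\le C(1+t)^{-1/2}$. Hence the fifth power of its modulus has integral at most $C\alpha^{-2}$. Hölder's inequality and Fourier inversion give the claim.

(c) Take a $t/(2L)$-net with at most $C(L/t)^d$ points. The union bound gives $\Pr(\inf X<t/2)\le CL^{d+1}t$. ∎

Write $\mathcal JF=(F,\partial_1F,\partial_2F)$.

**Lemma 2.** *Fix $0<\eta<1$. With high probability over the offsets, the following hold conditionally on the offsets.*

*(i) For every $\omega\in T_{40}$, the vector $e^{-\varphi(\omega)}\mathcal JG(\omega)\in\mathbb C^3$ has density at most $n^C$.*

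*(ii) For every $\omega\in T_{40}$ with $\max_i|y_i|\ge\eta$, the vector $(\mathcal JG(\omega),\mathcal JG(\bar\omega))\in\mathbb C^6$ has density at most $(n^K/\eta)^C$.*

*Proof.* We have $G=\sum_j\lambda_jF_j$, where $F_j$ is the transform of $\chi_jf$. For $0\le l<64$, let the $l$th *group* consist of the sixteen blocks with both indices in $\{8l+2,8l+4,8l+6,8l+8\}$. Reflection gives 64 such groups at each corner of the frame. At a given corner, different groups depend on disjoint sets of offsets. All the groups lie outside the core when $K_0$ is large.

Within a group, freeze the offsets of the left and lower edges. Each $F_j$ is then a polynomial in its two remaining offsets, with top-degree term
$$u^1_{j_1}u^2_{j_2}\,f(p_j)\,e^{-ip_j\cdot\omega}.$$
Apply $k$ linear functionals to $k$ of the $F_j$ and take the determinant. It has degree at most $2k$. Its part of degree $2k$ is a single monomial, whose coefficient is $\prod f(p_j)$ times the same determinant for the exponentials $e^{-ip_j\cdot\omega}$.

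(i) Restrict $y$ to one quadrant, and use the corner of the frame at which $p\cdot y=\varphi$. The pixels $p_j$ of its groups are within $513b$ of that corner, so $e^{p_j\cdot y-\varphi}\ge n^{-C}$. In each group choose three blocks with non-collinear $p_j$. The determinant of their vectors $e^{-\varphi}\mathcal JF_j$ has a coefficient of modulus at least $n^{-C}$.

Let $X(\omega)$ be the fifth largest modulus among these 64 determinants. If $X(\omega)\le t\le 1$, then sixty independent determinants have modulus at most $t$. By Lemma 1(a),
$$\Pr(X(\omega)\le t)\le 2^{64}(n^Ct^{1/12})^{60}\le n^Ct^5 .$$
The function $X$ is $n^C$-Lipschitz, so Lemma 1(c) gives $\inf X\ge n^{-C}$ with high probability. At each $\omega$, apply Lemma 1(b) to the five best groups, conditioning on all other phases.

(ii) By symmetry assume $|y_1|\ge\eta$. In each group at one corner, choose four blocks in one row and two in another. Denote their crossing pixels by $(s_1,a),\dots,(s_4,a)$ and $(s_5,a'),(s_6,a')$. Up to row operations and unimodular factors, the six functionals take the exponential at $p$ to
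$$e^{\pm p\cdot y},\qquad p_1e^{\pm p\cdot y},\qquad (p_2-a)e^{\pm p\cdot y}.$$
The resulting matrix is block triangular. Its $2\times2$ block has determinant of modulus
$$2(a'-a)^2|\sinh((s_5-s_6)y_1)|\ge\eta .$$

Shifting all the $s_i$ by an integer leaves the $4\times4$ determinant unchanged, so we may take them nonnegative. Put $z=e^{y_1}$. By the confluent form of the bialternant formula, this determinant has modulus
$$(z-z^{-1})^4\,S(z,z,z^{-1},z^{-1})$$
for a nonzero Schur polynomial $S$. The last factor has nonnegative integer coefficients and is invariant under $z\mapsto1/z$, so it is at least one.

The determinant for the six $F_j$ therefore has a coefficient of modulus at least $n^{-6}\eta^5$. It is $n^{CK}$-Lipschitz in $\omega$. We conclude as in (i). ∎

*Proof of Proposition 2.* Given the phases, $\lambda(p)$ is a polynomial of degree at most two in the offsets, with a unimodular constant term. Lemma 1(a) and a union bound give $|\lambda|\ge n^{-C}$.

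The vector in Lemma 2(i) is bounded by $n^C$, so its first coordinate also has density at most $n^C$. This gives the bound on $\mathcal L$. It also bounds the conditional mean of $e^\varphi/|G|$ by $n^C$, and (6) follows from Markov's inequality. The conditional probability that $e^{-\varphi}(|G|+|\nabla G|)\le t$ is at most $n^Ct^6$, so Lemma 1(c) gives (5).

Let $\Theta$ be the left side of (7). At a real point, $\tilde G=\bar G$ and the determinant is $2i\operatorname{Im}(\partial_1G\,\overline{\partial_2G})$. Integrating the density bound gives $\Pr(\Theta\le t)\le n^Ct^3$. Lemma 1(c) with $d=2$ shows that $\Theta\ge n^{-C}$ on the real torus.

Since $\Theta$ is $n^C$-Lipschitz for $|y|\le1/n$, such a bound persists for $\max_i|y_i|\le\eta$, with a deterministic $\eta=n^{-C}$. On the rest of $T_{40}$ we use Lemma 2(ii), noting that $\mathcal J\tilde G(\omega)=\overline{\mathcal JG(\bar\omega)}$. The two small values contribute $t^4$ and the small determinant at least one more power of $t$, so $\Pr(\Theta\le t)\le n^{CK}t^5$. Lemma 1(c) proves (7).

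The corner phases of $\mu$ are also independent and uniform, so the same proof applies to $G'$. ∎

## B. Proof of Proposition 3

We use two standard facts about a sequence of subharmonic functions that is locally bounded above on a domain [20, Theorem 4.1.9].

* It either tends to $-\infty$ locally uniformly, or has a subsequence converging in $L^1_{\rm loc}$ to a subharmonic function.
* (Hartogs' lemma.) If $u_k\to u$ in this sense, then $\limsup_k\sup_E(u_k-v)\le\sup_E(u-v)$ for compact $E$ and continuous $v$.

Let $\mathbb B_s$ be the open ball of radius $s$ about the origin of $\mathbb C^2$, and put $\psi(\zeta)=|\operatorname{Im}\zeta_1|+|\operatorname{Im}\zeta_2|$.

**Lemma 3.** *There is $\epsilon_0>0$ with the following property. Let $\rho\ge1/\epsilon_0$, and let $F$ be holomorphic on $\mathbb B_1$ with*
$$\big|\rho^{-1}\log(|F|+|\nabla F|)-\psi\big|\le\epsilon_0 . \tag{11}$$
*Then $F$ has a zero in $\mathbb B_{1/32}$, and all its zeros in $\mathbb B_{1/16}$ lie in one connected component of its zero set in $\mathbb B_1$.*

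*Proof.* Suppose there are counterexamples $F_k$ with $\rho_k\to\infty$ and with the error in (11) tending to zero. We pass to subsequences freely. By (11), the zero sets are smooth curves.

*Step 1: the limit.* The plurisubharmonic functions $u_k=\rho_k^{-1}\log|F_k|$ satisfy $u_k\le\psi+o(1)$. By (11) and Cauchy's estimate, the supremum of $u_k$ over any fixed ball centered at $\zeta$ is at least $\psi(\zeta)-o(1)$. Thus $u_k$ converges in $L^1_{\rm loc}$. Hartogs' lemma and upper semicontinuity identify the limit as $\psi$.

Since $\psi$ is not pluriharmonic near the origin, $F_k$ has a zero in $\mathbb B_{1/32}$ for large $k$. Hence the second assertion fails. The zero set is then a disjoint union $X_k\cup Y_k$ of two closed smooth curves, both meeting $\mathbb B_{1/16}$.

*Step 2: factorization.* We claim that $F_k=P_kQ_k$ on $\mathbb B_{0.9}$, where $P_k,Q_k$ have divisors $X_k,Y_k$, and where
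$$v_k=\rho_k^{-1}\log|P_k|,\qquad w_k=\rho_k^{-1}\log|Q_k|$$
are bounded in $L^1$.

Start with any $P_k$ having divisor $X_k$, which exists because the second Cousin problem is solvable on a ball. Since $0\le dd^cv_k\le dd^cu_k$, these currents have bounded mass on $\mathbb B_{0.99}$. Subtract from $v_k$ the Newtonian potential of $\Delta v_k$ restricted to that ball. This potential is bounded in $L^1(\mathbb B_1)$.

The remainder is harmonic. Its $dd^c$ is therefore a closed form with harmonic coefficients, bounded as distributions and hence bounded in $C^\infty(\mathbb B_{0.95})$. By the $dd^c$-lemma, this form has a uniformly bounded potential on $\mathbb B_{0.9}$. So $v_k$ is an $L^1$-bounded function plus a pluriharmonic one. Multiplying $P_k$ by a zero-free holomorphic function removes the latter and proves the claim.

Now $v_k\to v$ and $w_k\to w$, where $v,w$ are plurisubharmonic and $v+w=\psi$. Both are upper semicontinuous and their sum is continuous, so both are continuous. Hartogs' lemma and Cauchy's estimate give, locally uniformly,
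$$|\nabla P_k|\le e^{\rho_k(v+o(1))},\qquad |Q_k|\le e^{\rho_k(w+o(1))}.$$
On $X_k$, however, $|\nabla P_k|\,|Q_k|=|\nabla F_k|\ge e^{\rho_k(\psi-o(1))}$. Consequently
$$w_k-w\to0\quad\text{locally uniformly on }X_k. \tag{12}$$
Moreover $w_k$ is harmonic on $X_k$, because $Q_k$ has no zero there. The same statements hold with the two factors exchanged.

*Step 3: one of the limits is pluriharmonic.* Work on the bidisc $D$ of radius $0.6$, which lies in $\mathbb B_{0.9}$. For $\chi\in C_c^\infty(D)$, Green's formula gives $\int_{X_k}w_k\,dd^c\chi=0$. The currents $\rho_k^{-1}[X_k]=dd^cv_k$ have bounded mass and converge to $dd^cv$. So (12) implies
$$\int w\,dd^c\chi\wedge dd^cv=0. \tag{13}$$

Let $\Delta_i$ be the Laplacian in $\zeta_i$. We have $0\le\Delta_iv\le\Delta_i\psi$, and the measures $\Delta_1\psi$ and $\Delta_2\psi$ are mutually singular. Positivity of the complex Hessian then forces $\partial_1\bar\partial_2v=0$. It follows that $\Delta_1v$ is independent of $\zeta_2$, and $\Delta_2v$ of $\zeta_1$. The same is true of $w$.

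Thus $\Delta_iv$ and $\Delta_iw$ are given by positive measures $\alpha_i$ and $\beta_i$ in the variable $\zeta_i$. Their sum $\alpha_i+\beta_i$ is twice the length measure on the real diameter. Integration by parts in (13) gives
$$\alpha_1\otimes\beta_2+\beta_1\otimes\alpha_2=0 .$$
Hence either $\alpha_1=\alpha_2=0$ or $\beta_1=\beta_2=0$. By symmetry we may assume that $v$ is pluriharmonic on $D$.

*Step 4: the minimum principle.* The function
$$w_k+v+\tfrac12\operatorname{Re}(\zeta_1^2+\zeta_2^2)$$
is harmonic on $X_k\cap D$. By (12), it equals there
$$\psi+\tfrac12\big(|\operatorname{Re}\zeta|^2-|\operatorname{Im}\zeta|^2\big)+o(1).$$
On the sphere $|\zeta|=1/2$ this is at least $1/8-o(1)$, since $\psi\ge|\operatorname{Im}\zeta|^2$. At a point of $X_k\cap\mathbb B_{1/16}$ it is at most $\sqrt2/16+1/512+o(1)<1/10$.

Its minimum over $X_k\cap\overline{\mathbb B}_{1/2}$ is therefore attained only in the open ball. By the minimum principle the set of minimizers is open in $X_k$. This set is a nonempty compact complex curve in $\mathbb C^2$, which is impossible. ∎

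*Proof of Proposition 3.* For real $x$, apply Lemma 3 to $F(\zeta)=G(x+32r\zeta)$, with $\rho=32rN\ge10K\log n$. By (5) and the trivial upper bound, the error in (11) is at most $C\log n/\rho\le C/K$. This is less than $\epsilon_0$ when $K_0$ is large.

So $Z$ meets the complex ball $B(x,r)$, and $Z\cap B(x,2r)$ lies in a single path component $Z_x$ of $Z\cap T_{32}$. If $|x-x'|<r$, then $B(x,r)\subset B(x',2r)$, and hence $Z_x=Z_{x'}$. Thus $Z_x$ does not depend on $x$. The balls $B(x,2r)$ cover $T_1$. ∎

## C. Proof of Proposition 4

We first show that an array whose transform is small on $Z$ is close to a convolution of $g$ with a short filter.

**Lemma 4.** *Assume (5) and (6). Let $v$ be an array on $\mathcal N$ with $\|v\|\le1$ and $|V|_Z\le\delta$. Then $v=\xi*g$ on $\mathcal N$ for an array $\xi$, supported in $|k|<n$, with*
$$|\xi(k)|\le n^{C-|k|/b}+n^{CK}\delta .$$

*Proof.* By (6), for almost every $y\in[-r,r]^2$ we may define
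$$\xi_y(k)=\frac1{4\pi^2}\int_{[0,2\pi]^2}\frac{V(\omega)}{G(\omega)}e^{ik\cdot\omega}\,dx .$$
Fourier inversion gives $v=\xi_y*g$. Let $\xi(k)$, for $|k|<n$, be the mean of $\xi_y(k)$ over $y\in S=[-1/n,1/n]^2$. Then $v=\xi*g$ on $\mathcal N$.

By symmetry suppose $k_1=|k|$. We compare $\xi(k)$ with the mean over $S'=S+(r-1/n,0)$. For $y\in S'$ we have $|e^{ik\cdot\omega}|\le e^3n^{-|k|/b}$. Since $|V|\le ne^\varphi$, (6) bounds the mean over $S'$ by $n^{C-|k|/b}$.

By Sard's theorem, for almost every $\omega_2$ the zeros of $G(\cdot,\omega_2)$ in $T_1$ are simple. The residue theorem in $\omega_1$ bounds the difference of the two means by
$$n^{CK}\delta\int\ \sum_{\omega_1:\ \omega\in Z\cap T_1}\frac{dA(\omega_2)}{|\partial_1G(\omega)|}
=n^{CK}\delta\int_{Z\cap T_1}\frac{|\partial_1G|}{|\nabla G|^2}\,d\sigma .$$
Here $\sigma$ is area on $Z$, and $|\partial_1G|^2/|\nabla G|^2$ is the Jacobian of the projection to $\omega_2$.

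The last integrand is at most $n^C$, by (5). The Jacobians of the two coordinate projections sum to one, and almost every fiber has at most $n$ points. Hence $\sigma(Z\cap T_1)\le8\pi rn$, and the lemma follows. ∎

Let $m$ be a positive integer to be chosen, and put $M=40m$ and $w=mb$. A *short filter* is an array supported in $|k|\le w$. Let $q=p_{c_{11}}$ and $q'=p_{c_{12}}$, and let $U_s$ be the set of pixels within $sw$ of $q$ or $q'$. By (4), $\lambda=\mu$ on $U_{16}\cup(-U_{16})$.

**Lemma 5.** *With high probability, all short filters $d,s$ satisfy*
$$\|d\|+\|s\|\le n^C\max_{U_{15}\cup(-U_{15})}|d*g-s*\tilde g| .$$

*Proof.* The mixed derivative of $g$ with respect to the offsets of the two lines through a crossing pixel $p_j$ is the point mass
$$(\lambda_j-\lambda_{j+(1,0)}-\lambda_{j+(0,1)}+\lambda_{j+(1,1)})\,f(p_j)\,\delta_{p_j}. \tag{14}$$
At $q$ and $q'$ the bracket is $\pm4$ in the one-pattern scheme. In the two-pattern scheme its modulus is at least $n^{-3}$ with high probability.

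Condition on such phases, and on all offsets except the four belonging to the lines through $q$ and $q'$. These lines miss $-U_{16}$, so $\tilde g$ is now fixed on $U_{16}$.

Fix $x\in\mathcal L$ and $t>0$. Call a value of the four offsets *bad* if there are short filters $d,s$ with
$$\|d\|,\|s\|\le1,\qquad |D(x)|\ge1,\qquad \max_{U_{15}}|d*g-s*\tilde g|\le t .$$
The bad set is closed. Suppose it has measure $\beta\ge n^{-4}$.

Some slice of the bad set, in which only the two offsets at $q$ vary, has measure at least $\beta$. By two applications of the Cauchy–Schwarz inequality, a random axis-parallel rectangle has all four corners in this slice with probability at least $\beta^4$. So there is such a rectangle with both sides at least $\beta^4/8$.

Let $g_i,d_i,s_i$ correspond to its corners, and let $\epsilon_i$ be the alternating signs. By (14), $\sum_i\epsilon_ig_i=\gamma\delta_q$ with $|\gamma|\ge n^{-C}$. Let $d^{(i)}$ be the convolution of the three filters $d_l$ with $l\ne i$, and put
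$$a=d_1*d_2*d_3*d_4,\qquad \sigma=\sum_i\epsilon_i\,s_i*d^{(i)} .$$
Convolve the $i$th relation with $\epsilon_id^{(i)}$ and add. This gives
$$|\gamma\,a*\delta_q-\sigma*\tilde g|\le n^Ct\quad\text{on }U_{12}. \tag{15}$$
The same argument at $q'$ gives $a',\sigma'$ and $|\gamma'|\ge n^{-C}$ with
$$|\gamma'a'*\delta_{q'}-\sigma'*\tilde g|\le n^Ct\quad\text{on }U_{12}. \tag{16}$$
The filters $a,a',\sigma,\sigma'$ have radius $4w$ and $\ell^1$ norm at most $n^C$.

Convolve (15) with $\sigma'$ and (16) with $\sigma$, and subtract. We obtain
$$|\gamma\,\sigma'*a*\delta_q-\gamma'\sigma*a'*\delta_{q'}|\le n^Ct\quad\text{on }U_8 .$$
The two terms have disjoint supports contained in $U_8$, so $|\sigma*a'|\le n^Ct$ everywhere. Convolving (15) with $a'$ now gives $|a*a'|\le n^Ct$ everywhere. But the transform of $a*a'$ at $x$ has modulus at least one. This is a contradiction if $t=n^{-C}$ with $C$ large enough.

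By a union bound, with high probability the offsets are bad for no $x\in\mathcal L$. If $\|s\|\le\|d\|=1$, Parseval's identity gives $x\in\mathcal L$ with $|D(x)|\ge1$, and the required inequality follows. If $\|d\|\le\|s\|=1$, apply this to the pair $(\tilde s,\tilde d)$ and take twins. ∎

The array $\chi_{c_\ell}$ is supported in a rectangle of pixels. Its lower left and upper right corners $p_\ell^-$ and $p_\ell^+$ are crossing pixels. Define polynomials in $z\in\mathbb C^2$ by
$$A^-_\ell(z)=\sum_p\chi_{c_\ell}(p)f(p)z^{\,p-p^-_\ell},\qquad A^+_\ell(z)=\sum_p\chi_{c_\ell}(p)f(p)z^{\,p^+_\ell-p}.$$

**Lemma 6.** *With high probability, for each sign, $\max_{1\le\ell\le10}|A^\pm_\ell|\ge n^{-C}$ on the closed unit bidisc.*

*Proof.* As a polynomial in the two offsets at $p_\ell^\pm$, the value $A_\ell^\pm(z)$ has degree two and top coefficient $f(p^\pm_\ell)$. The ten blocks depend on disjoint sets of offsets. By Lemma 1(a), $\Pr(\max_\ell|A_\ell^\pm(z)|\le t)\le C(nt)^5$. Apply Lemma 1(c). ∎

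*Proof of Proposition 4.* Assume the conclusions of Proposition 2 and of Lemmas 5 and 6. Assume also $|\kappa_\ell|\ge n^{-3}$ for all $\ell$, which holds with high probability.

Subtracting a multiple of $f$ from $h$ changes neither side of (8). So suppose that $\|h\|=1$, that $h\perp f$ in the case of (8), and that the two maxima on the right are at most $\delta$. It suffices to reach a contradiction when $\delta=n^{-C_1K}$ for a large absolute $C_1$.

Write $X\approx Y$ if $|X-Y|\le n^{C-m}$ pointwise. Recall that $C$ does not depend on $m$, and note that $m\le K$. Apply Lemma 4, truncate the filters at radius $w$, and take twins where necessary. We obtain short filters $\xi,\xi'$ such that, on $\mathcal N$,
$$\lambda h\approx\xi*g\ \text{ or }\ \xi*\tilde g,\qquad\quad \mu h\approx\xi'*g'\ \text{ or }\ \xi'*\tilde g' .$$
The twins appear exactly where they appear in $(P,P')$. On $U_{16}\cup(-U_{16})$ we have $\lambda h=\mu h$, $g=g'$ and $\tilde g=\tilde g'$.

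*One twin.* Lemma 5 gives $\xi\approx0$ and $\xi'\approx0$. Hence $h\approx0$.

*Two twins.* Lemma 5 gives $\xi\approx\xi'$. Subtract the two relations and use (4) near the reflections of the marked blocks, where $\mu h=\lambda h$. This gives $\tilde\xi*(\chi_{c_\ell}f)\approx0$ for each $\ell$. By Lemma 6 on the unit torus, the transform of $\tilde\xi$ is $\approx0$ there. Hence $\xi\approx0$ and $h\approx0$.

*No twin.* Again $\xi\approx\xi'$. Subtract and use (4) near the marked blocks. This gives $\chi_{c_\ell}h\approx\xi*(\chi_{c_\ell}f)$ for each $\ell$.

Let $A_\ell=A^-_\ell$, let $B_\ell$ be the same polynomial with $h$ in place of $f$, and put $R(z)=\sum_k\xi(k)z^k$. Then $B_\ell\approx RA_\ell$ on the unit torus. Consequently the polynomials
$$E_{\ell l}=B_\ell A_l-B_lA_\ell$$
are $\approx0$ on the torus and, by the maximum principle, on the bidisc.

As in the $\bar\partial$ approach to the corona theorem [21], we use the smooth quotient
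$$W=\frac{\sum_\ell B_\ell\bar A_\ell}{\sum_\ell|A_\ell|^2},\qquad
\bar\partial_iW=\frac{\sum_{\ell,l}E_{\ell l}\,\overline{\partial_iA_\ell}\,\bar A_l}{\big(\sum_\ell|A_\ell|^2\big)^2}.$$
By Lemma 6, $W\approx R$ on the torus and $\bar\partial_iW\approx0$ on the bidisc. For $k_1<0$ and $|z_2|=1$, Green's formula gives
$$\frac1{2\pi i}\oint_{|z_1|=1}Wz_1^{-k_1-1}dz_1=\frac1\pi\int_{|z_1|<1}(\bar\partial_1W)\,z_1^{-k_1-1}dA\approx0 .$$
The same holds in the second variable. Hence $\xi(k)\approx0$ whenever $k$ has a negative coordinate. Repeating the argument with $A_\ell^+$ gives $\xi(k)\approx0$ whenever $k$ has a positive coordinate. Thus $\lambda h\approx\xi(0)\lambda f$, and so $h\approx\xi(0)f$. Since $h\perp f$, this gives $\|h\|\le n^{C-m}$.

In every case $1=\|h\|\le n^{C-m}$, with an absolute $C$. We now fix an integer $m>C$. This fixes $M$ and gives the contradiction. Finally, $K_0$ is taken large enough for Appendices A and B. ∎

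## D. Proof of Theorems 1–3

Assume the conclusions of Propositions 2–4. They hold together with probability at least $1-1/n$.

Let $\Gamma=n^{C_2K}$ be so large that their upper bounds are at most $\Gamma$ and their lower bounds at least $1/\Gamma$. In this appendix, $X\lesssim Y$ and $X=O(Y)$ mean $|X|\le\Gamma^CY$, with $C$ independent of $C_2$ and of $\tau$. Put $\tau=\Gamma^{-B}$, with $B$ a sufficiently large absolute constant.

Two elementary bounds are used throughout. On $T_{40}$, the derivatives of order at most three of the transform of an array $v$ on $\mathcal N$ are $O(\|v\|)$. A trigonometric polynomial with frequencies $|k|\le n-1$ has $C^2(T_{40})$ norm $\lesssim$ its maximum on $\mathcal L$.

**Lemma 7.** *Suppose $\|J-I\|_{C^2(T_{40})}\le\tau^4$.*

*(a) Let $P$ be the transform of an array on $\mathcal N$ of norm at most $2n$, with $\|P\tilde P-J\|_{C^2(T_{40})}\le\tau^4$. At each vertex of the sheet graph, one of $|P|,|\tilde P|$ is $O(\tau^2)$ and the other is $\gtrsim\tau$. The same one is small throughout each component.*

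*(b) There is a component $\mathcal C$ on which $G=O(\tau^2)$, with the following property. Every point of $Z\cap T_1$ is within $O(\tau)$ of a point $\omega^*\in Z$ that lies within $\tau^4$ of $\mathcal C$.*

*Proof.* (a) At a vertex, $|P\tilde P|\le2\tau^3$ and $|P\nabla\tilde P+\tilde P\nabla P|\ge\tau/2$. This gives the first assertion. Where $P$ is the small one, $\tilde P\nabla P=\nabla J+O(\tau^2)$, so
$$\nabla P=\alpha\nu+O(\tau)\quad\text{for a scalar }\alpha=O(1). \tag{17}$$

Suppose $P$ is small at a vertex $\omega$ and $\tilde P$ is small at an adjacent vertex. By (17) and the definition of adjacency, at $\omega$ we have
$$|P|+|\tilde P|\lesssim\tau^{1/2},\qquad |\det(\nabla P,\nabla\tilde P)|\lesssim\tau^{1/4}.$$
The product rule gives
$$\det\nabla^2(P\tilde P)=-\det(\nabla P,\nabla\tilde P)^2+O(|P|+|\tilde P|). \tag{18}$$
Hence $I$, $\nabla I$ and $\det\nabla^2I$ are all $O(\tau^{1/2})$ at $\omega$.

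One of $G,\tilde G$ is therefore $O(\tau^{1/4})$ at $\omega$. By (5), which also holds for $\tilde G$, its gradient is $\gtrsim1$. The identity $\nabla I=\tilde G\nabla G+G\nabla\tilde G$ shows that the other is $O(\tau^{1/4})$ as well. Now (7), and (18) applied to $G$, give $|\det\nabla^2I|\gtrsim1$. This is a contradiction.

(b) Let $\omega\in Z\cap T_{32}$. If $|\tilde G(\omega)|\ge2\Gamma\tau$, put $\omega^*=\omega$. Otherwise, (7) and the inverse function theorem for $(G,\tilde G)$ give a point $\omega^*$ at distance $O(\tau)$ with $G(\omega^*)=0$ and $\tilde G(\omega^*)=2\Gamma\tau$.

In both cases $\omega^*\in T_{33}$, $I(\omega^*)=0$ and $|\nabla I(\omega^*)|\ge2\tau$. The grid point nearest to $\omega^*$ is thus a vertex at which $G$ is small. We call it the vertex attached to $\omega$.

At such a vertex, (5) and (17) give $\nu=\nabla G/\alpha+O(\tau)$ with $|\alpha|\gtrsim1$. Therefore the vertices attached to two points at distance at most $\tau$ are equal or adjacent. Following the paths of Proposition 3 in steps of length at most $\tau$, we find that all vertices attached to points of $Z\cap T_1$ lie in one component. By (a), $G$ is small throughout it. ∎

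The lemma applies equally to the second pattern, and gives a component $\mathcal C'$.

*Proof of Theorems 1 and 2.* We prove (3) for complex $h$ in both schemes. Put $\epsilon=\|\,|Ah|-|Af|\,\|$. If $\epsilon>\tau^5$, then
$$\|h-f\|\lesssim1+\epsilon\lesssim\epsilon/\tau^5,$$
as required.

Suppose $\epsilon\le\tau^5$, and use the sheet graphs of the exact data. We have $\|H\tilde H-I\|_{C^2(T_{40})}\lesssim\epsilon$. By Lemma 7, one of $H,\tilde H$ is small throughout $\mathcal C$, and is therefore $O(\tau)$ on $Z\cap T_1$. The same holds for the second pattern.

If a twin were small in either pattern, (9) would give $\|h\|\lesssim\tau$. This is impossible, because $\|Ah\|\ge\|Af\|-\epsilon\gtrsim1$. Hence $|\tilde H|\gtrsim\tau$ on $\mathcal C$, and so also at the points $\omega^*$ of Lemma 7(b). Since $I(\omega^*)=0$, we obtain
$$|H(\omega^*)|\lesssim\epsilon/\tau .$$

Write $h=\alpha f+v$ with $v\perp f$. On $Z$, the function $H$ agrees with the transform of $\lambda v$, whose gradient is $O(\|v\|)$. Hence $|H|_Z\lesssim\epsilon/\tau+\tau\|v\|$, and likewise for $|H'|_{Z'}$. By (8),
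$$\|v\|\lesssim\epsilon/\tau+\tau\|v\| ,$$
and so $\|v\|\lesssim\epsilon/\tau$. Finally, $\big|\|Ah\|-\|Af\|\big|\le\epsilon$ gives $\big||\alpha|-1\big|\lesssim\epsilon/\tau$. This proves (3), and with it Theorem 2.

In the one-pattern scheme with $h$ real, $\epsilon=\sqrt2\,\|\,|\Phi\lambda h|-|\Phi\lambda f|\,\|$, and the minimum in (3) is attained at $e^{i\theta}=\pm1$. This proves Theorem 1. ∎

*Proof of Theorem 3.* Enlarge $C_2$ so that $\Gamma$ also exceeds the constant in (3), and run the algorithm with the new value $\tau=\Gamma^{-B}$.

If $\|e\|>\tau^5$, the final projection bounds the error by $2n\le2n\|e\|/\tau^5$. So assume $\|e\|\le\tau^5$. Then Lemma 7 applies to the graphs computed from the data.

*The initial estimate.* For the pair $(\mathcal C,\mathcal C')$ of Lemma 7, the array $f/f(q)$ is feasible in the linear program and has objective value $O(\tau^2)$. The computed solution $h$ therefore satisfies $|H|_Z+|H'|_{Z'}\lesssim\tau$. By (8),
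$$h=\alpha f+O(\tau),\qquad \alpha f(q)=1+O(\tau).$$
After rescaling, $h$ is within $O(\tau)$ of some $e^{i\theta}f$ and has residual $O(\tau)$. The selected candidate $h_0$ has no larger residual. By (3), it too is within $O(\tau)$ of some $e^{i\theta}f$.

*The ER iteration.* We linearize as in [7]. Let $z$ be the point of the circle $\{e^{i\theta}Af\}$ nearest to $Ah_k$. Put $v=Ah_k-z$, $d_k=\|v\|$ and $\vartheta=\operatorname{sgn}z$.

For $0\le t\le1$, the point $z+tv$ lies in the range of $A$, at distance $t\|v\|$ from the circle. Apply (3), use $\|A\|\le\sqrt2$, and let $t\to0$. This gives $\|v\|\le\sqrt2\,\Gamma\|\operatorname{Re}(\bar\vartheta v)\|$, and hence
$$\|\operatorname{Im}(\bar\vartheta v)\|\le\Big(1-\frac1{4\Gamma^2}\Big)\|v\| .$$

All entries of $z$ have modulus $\gtrsim1$, by Proposition 2. So if $d_k\le\tau^{1/2}$, then
$$Y\operatorname{sgn}(z+v)=z+i\vartheta\operatorname{Im}(\bar\vartheta v)+O(\|v\|^2)+e\operatorname{sgn}(z+v).$$
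By (10), $Ah_{k+1}$ is the orthogonal projection of this vector onto the range of $A$, which contains $z$. Therefore
$$d_{k+1}\le\Big(1-\frac1{8\Gamma^2}\Big)d_k+\|e\| .$$
By induction, $d_k\le\tau^{1/2}$ for all $k$, and
$$d_k\le e^{-k/(8\Gamma^2)}d_0+8\Gamma^2\|e\| .$$

Passing from $Ah_k$ to $h_k$ costs a factor of at most $\Gamma$. The projection onto the unit disc does not increase the error. In the one-pattern scheme, the final rotation costs a factor of at most $3n^2$, because $|f(q)|\ge1/n$. So $n^{CK}\log(1/\varepsilon)$ iterations give the stated bound.

Each graph has at most $C\tau^{-16}$ vertices. There are thus $n^{CK}$ linear programs, each of size $n^{CK}$. Their coefficients may be rounded to $CK\log n$ bits, after which each is solvable in time $n^{CK}$. ∎

## References

1. M. H. Hayes, "The reconstruction of a multidimensional sequence from the phase or magnitude of its Fourier transform," IEEE Trans. Acoust. Speech Signal Process. **30**, 140–154 (1982).
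2. A. Barnett, C. L. Epstein, L. Greengard and J. Magland, "Geometry of the phase retrieval problem," arXiv:1808.10747.
3. A. Fannjiang, "Absolute uniqueness of phase retrieval with random illumination," Inverse Problems **28**, 075008 (2012).
4. A. Fannjiang and W. Liao, "Phase retrieval with random phase illumination," J. Opt. Soc. Am. A **29**, 1847–1859 (2012).
5. A. Fannjiang and W. Liao, "Fourier phasing with phase-uncertain mask," Inverse Problems **29**, 125001 (2013).
6. P. Chen and A. Fannjiang, "Fourier phase retrieval with a single mask by Douglas–Rachford algorithm," arXiv:1509.00888.
7. P. Chen, A. Fannjiang and G.-R. Liu, "Phase retrieval with one or two diffraction patterns by alternating projections with the null initialization," J. Fourier Anal. Appl. **24**, 719–758 (2018).
8. E. J. Candès, X. Li and M. Soltanolkotabi, "Phase retrieval from coded diffraction patterns," Appl. Comput. Harmon. Anal. **39**, 277–299 (2015).
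9. D. Gross, F. Krahmer and R. Kueng, "Improved recovery guarantees for phase retrieval from coded diffraction patterns," Appl. Comput. Harmon. Anal. **42**, 37–64 (2017).
10. G. Huang and S. Li, "PhaseLift for coded diffraction patterns: optimal sampling rate," arXiv:2608.02450.
11. J.-F. Cai, Z. Jin, T. Wu and R. Xia, "Stable recovery and benign overparameterized landscapes for phase retrieval from coded diffraction patterns," arXiv:2609.30825.
12. Z. Hu, Y. Baek, S. Gigan, M. Unser and J. Dong, "Single-shot coded diffraction phase retrieval," arXiv:2610.17064.
13. E. J. Candès, Y. C. Eldar, T. Strohmer and V. Voroninski, "Phase retrieval via matrix completion," SIAM J. Imaging Sci. **6**, 199–225 (2013).
14. K. Jaganathan, Y. C. Eldar and B. Hassibi, "Phase retrieval with masks using convex optimization," Proc. IEEE Int. Symp. Inf. Theory (2015).
15. D. A. Barmherzig, J. Sun, T. J. Lane, P.-N. Li and E. J. Candès, "Holographic phase retrieval and reference design," arXiv:1901.06453.
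16. D. Izraelevitz and J. S. Lim, "A new direct algorithm for image reconstruction from Fourier transform magnitude," IEEE Trans. Acoust. Speech Signal Process. **35**, 511–519 (1987).
17. R. G. Lane, W. R. Fright and R. H. T. Bates, "Direct phase retrieval," IEEE Trans. Acoust. Speech Signal Process. **35**, 520–526 (1987).
18. S. K. Donaldson, "Symplectic submanifolds and almost-complex geometry," J. Differential Geom. **44**, 666–705 (1996).
19. Yu. A. Brudnyi and M. I. Ganzburg, "On an extremal problem for polynomials in $n$ variables," Math. USSR Izv. **7**, 345–356 (1973).
20. L. Hörmander, *The Analysis of Linear Partial Differential Operators I* (Springer, 1983).
21. L. Hörmander, "Generators for some rings of analytic functions," Bull. Amer. Math. Soc. **73**, 943–949 (1967).
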